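\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vz{{\bm z}}\def\vu{{\bm u}}
\def\vv{{\bm v}}\def\vp{{\bm p}}\def\vh{{\bm h}}\def\vzero{{\bm 0}}
\def\sR{{\mathbb R}}\def\sX{{\mathbb X}}\def\sD{{\mathbb D}}
\def\sP{{\mathbb P}}\def\sT{{\mathbb T}}\def\E{{\mathbb E}}
\def\cF{{\mathcal F}}\def\cG{{\mathcal G}}\def\cQ{{\mathcal Q}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title[Iteration Complexity of Implicit Models]{Iteration Complexity of Implicit Models:\\ Latent States and a Sharp Quadratic Scaling Law}
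\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu, Ding, Osher and Yin proved that the equilibria of regular implicit operators are exactly the locally Lipschitz maps, with or without a latent state and a decoder. We ask how many iterations these models need, and find that the latent state changes the answer. For a bounded target, $t$ iterations in the output space produce a Lipschitz constant of order at most $t$. One latent coordinate raises this to $t^2$, and further coordinates give nothing more. For every bounded locally Lipschitz target, a single model matches the best $t^2$-Lipschitz approximation at all times $t$, with absolute constants. We also characterize the input-dependent iteration budgets within which it can be output exactly.

Unbounded targets meet a second obstruction. Outputs of size $\Phi(t)$ can be guaranteed at time $t$ for all targets obeying the slope bound if and only if $\int_1^\infty\Phi(t)^2t^{-3}\,\mathrm dt<\infty$. This square-root-logarithmic loss is caused by Euclidean contraction and disappears in the maximum norm.

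As applications, for bounded targets and $q>2$, a finite $q$-th moment of the iteration count corresponds exactly to the Sobolev space $W^{1,q/2}$. For linear programs with random costs, the expected iteration count is infinite without a latent state and finite with one latent coordinate.
\end{abstract}

\maketitle

\section{Introduction}

An implicit model evaluates a map $\cF$ by applying one operator repeatedly \cite{bai,elghaoui}. Most implementations iterate on a latent state and read the answer through a decoder:
\begin{equation}\label{eq:iterate}
\vz_0=\vzero,\qquad \vz_{t+1}=\cG(\vz_t,\vx),\qquad \vy_t=\cQ(\vz_t).
\end{equation}
We call the model \emph{plain} if the state is the output itself, so that $\cQ$ is the identity.

Liu, Ding, Osher and Yin \cite{liu} call $\cG$ \emph{regular} if it contracts the state, at a rate that may depend on $\vx$, and is Lipschitz in $\vx$, with a constant that may grow linearly in the state. They prove that regular operators represent exactly the locally Lipschitz maps. They also show that latent models represent the same class as plain ones \cite[Corollary B.1]{liu}. In their experiments the Lipschitz constant of $\vx\mapsto\vy_t(\vx)$ rises with $t$, and they interpret this as expressive power bought with test-time compute.

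Their theorems concern the limit $t\to\infty$, and leave two questions about finite $t$. \textbf{(Q1)} \textit{For a given target, how few iterations can a regular model use on each input?} \textbf{(Q2)} \textit{Does a latent state reduce this number, and how large must the state be?}

Later work gives architectures with locally Lipschitz equilibria \cite{gokhale} and upper bounds on the sensitivity of particular recurrences \cite{pethick,rlt}. We know of no matching upper and lower bounds for the regular class. (Appendix~\ref{app:context} discusses related work and the origin of our tools.) Our answers are as follows.
\begin{itemize}[leftmargin=5mm]
\item \textbf{A quadratic law.} Every regular model has $\Lip(\vy_t)=O(t^2)$. For bounded targets this is the only restriction, and one latent coordinate suffices to attain it. Plain models of bounded targets are confined to $O(t)$.
\item \textbf{An integral test for unbounded targets.} An iterate can have size of order $t$, but a regular model cannot use this size freely at all time scales. We determine exactly which growth rates can always be served. The lower bound holds in every state dimension.
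\item \textbf{Consequences.} We obtain the optimal error curve in every $L^p$ norm, a characterization of Sobolev spaces by iteration counts, and sharp rates for linear programs with random costs.
\end{itemize}

\section{Main Results}\label{sec:main}

\textbf{An illustrative example.} Let $\cF(x)=\sign(x)$ on $[-1,1]\setminus\{0\}$. The averaging construction of \cite{liu} suggests $\cG(y,x)=(1-|x|/2)y+x/2$, which needs about $1/|x|$ steps to get close to $\cF(x)$. By Theorem~\ref{thm:nec} below, no plain model improves this order at both $x$ and $-x$.

Now take a complex state, and let $\operatorname{clip}$ be the projection onto $[-1,1]$:
\[
\cG(z,x)=\frac{z+1}{1-\mathrm ix},\qquad \cQ(z)=\operatorname{clip}(4\operatorname{Im}z).
\]
This operator contracts with modulus $(1+x^2)^{-1/2}$ and is $(1+|z|)$-Lipschitz in $x$. With $\lambda=(1-\mathrm ix)^{-1}$, its iterates are $z_t=\mathrm i(1-\lambda^t)/x$. Hence $y_t=\sign(x)$ whenever $1-\operatorname{Re}\lambda^t\ge|x|/4$.

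If $|x|^{-1/2}\le t\le 1/|x|$, the angle $\varphi=t\arctan|x|$ lies in $[\frac\pi4|x|^{1/2},1]$, and
\[
1-\operatorname{Re}\lambda^t\ge1-\cos\varphi\ge\tfrac{11}{24}\varphi^2\ge|x|/4.
\]
If $t\ge1/|x|$, then $1-|\lambda|^t\ge1-2^{-|x|/2}\ge|x|/4$. So the output is exactly right from step $|x|^{-1/2}$ onward. At that time the state is still far from its equilibrium $\mathrm i/x$.

We will show that this speedup needs no special structure in the target. Norms are Euclidean unless stated otherwise.

\begin{assumption}\label{asmp}
The set $\sX\subset\sR^d$ is bounded, and $\cF:\sX\to\sR^n$ is locally Lipschitz.
\end{assumption}

\begin{definition}[Regular model]\label{def:regular}
Let $K\ge1$. A pair $\cG:\sR^m\times\sX\to\sR^m$, $\cQ:\sR^m\to\sR^n$ is a \emph{$K$-regular model} if:
\begin{enumerate}[label=(\roman*)]
\item $\|\cG(\vz,\vx)-\cG(\vz,\vx')\|\le K(1+\|\vz\|)\|\vx-\vx'\|$ and $\|\cG(\vzero,\vx)\|\le K$;
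\item $\cG(\cdot,\vx)$ is $\mu(\vx)$-Lipschitz, for a continuous function $\mu:\sX\to(0,1)$;
\item $\Lip(\cQ)\le K$ and $\|\cQ(\vzero)\|\le K$.
\end{enumerate}
It is \emph{regular} if it is $K$-regular for some $K$. It \emph{represents} $\cF$ if the fixed point $\vz_*(\vx)$ of $\cG(\cdot,\vx)$ satisfies $\cQ(\vz_*(\vx))=\cF(\vx)$ on $\sX$.
\end{definition}

This is the class of \cite[Definition 2.3 and Appendix B]{liu}, with a name given to its constant. A bound on $\cG(\vzero,\cdot)$ is automatic because $\sX$ is bounded, and a Lipschitz encoder can be absorbed into $\cG$.

\begin{definition}[Budgets and gauges]\label{def:budget}
A \emph{budget} is a function $T:\sX\to[1,\infty]$. A model representing $\cF$ \emph{meets} $T$ if $\vy_t(\vx)=\cF(\vx)$ for all $\vx$ and all integers $t\ge T(\vx)$.

A \emph{gauge} is a concave nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(1)>0$. We write
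\[
I(\Phi):=\int_1^\infty\frac{\Phi(t)^2}{t^3}\,\mathrm dt .
\]
A budget is \emph{$\Phi$-admissible} for $\cF$ if there is $C\ge1$ such that, wherever $T$ is finite,
\begin{align}
\|\cF(\vx)-\cF(\vx')\|&\le C\max\{T(\vx),T(\vx')\}^2\,\|\vx-\vx'\|,\label{eq:slope}\\
\|\cF(\vx)\|&\le C\,\Phi(T(\vx)).\label{eq:size}
\end{align}
For $\Phi(t)=t$ we say \emph{linearly admissible}.
\end{definition}

\begin{theorem}[Sufficiency]\label{thm:suf}
Under Assumption~\ref{asmp}, let $\Phi$ be a gauge with $I(\Phi)<\infty$. Let $f_k:\sX\to\sR^n$, $k\ge1$, be any maps with $\Lip(f_k)\le4^k$ and $\sup\|f_k\|\le\Phi(2^k)$. Then $\cF$ is represented by a $K$-regular model with $m=n+1$, a linear decoder and $K=1000(1+\sqrt{I(\Phi)})$, such that
\begin{equation}\label{eq:oracle}
\|\vy_t(\vx)-\cF(\vx)\|\le\max_{k:\ t<2^k\le8t}\|f_k(\vx)-\cF(\vx)\|\qquad(\vx\in\sX,\ t\ge1).
\end{equation}
Every $\Phi$-admissible budget is met by a model of this form, with $CK$ in place of $K$.
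\end{theorem}

\begin{theorem}[Necessity]\label{thm:nec}
Every $K$-regular model, of any state dimension, satisfies
\[
\sup\|\vy_t\|\le2K^2t,\qquad \Lip(\vy_t)\le K^3t^2\qquad(t\ge1).
\]
Hence every budget it meets is linearly admissible. If its equilibria are bounded, $\sup\|\vz_*\|\le M$, then
\[
\Lip(\vy_t)\le K^2(1+2M)\,t.
\]
The last bound applies to every plain model of a bounded target.
\end{theorem}

Theorem~\ref{thm:nec} is elementary. It allows the gauge $\Phi(t)=t$, which Theorem~\ref{thm:suf} narrowly excludes. The next theorem shows that the integral condition cannot be weakened at all.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\Phi$ be a gauge with $I(\Phi)=\infty$. There are a locally Lipschitz $\cF:(0,1]\to\sR$ and a finite $\Phi$-admissible budget $T$ with the following property. For every regular model and every $B\ge1$, there are $x\in(0,1]$ and an integer $t\ge B\,T(x)$ with
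\[
|y_t(x)-\cF(x)|>\tfrac12|\cF(x)|>0 .
\]
If $\Phi(t)=t$, the same pair $(\cF,T)$ has this property with $t\ge B\,T(x)\log^\gamma(e+T(x))$, for every $0\le\gamma<1/2$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let Assumption~\ref{asmp} hold.
\begin{enumerate}[label=(\alph*)]
\item If $\cF$ is bounded, a budget is met by some regular model if and only if it satisfies \eqref{eq:slope} for some $C$. In that case $m=n+1$ suffices.
\item If $T$ is linearly admissible and $\gamma>1/2$, then $T\log^\gamma(e+T)$ is met with $m=n+1$. For $0\le\gamma<1/2$ this fails for some $(\cF,T)$, in every state dimension.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:main}.

\textbf{What do these results say about test-time scaling?} For bounded targets, Corollary~\ref{cor:main}(a) answers (Q1) completely. Two inputs whose outputs have difference quotient $S$ force about $\sqrt S$ iterations on at least one of them, and any allocation of effort that respects all these pairwise constraints can be realized. A plain model needs about $S$ iterations on one of the two. This answers (Q2): the first latent coordinate gives a quadratic gain, and further coordinates can only affect constants.

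\textbf{The role of the norm.} The loss in Theorem~\ref{thm:sharp} arises because an orbit of a Euclidean contraction loses speed whenever it turns. If contraction is measured in the maximum norm, as in \cite{elghaoui,jafarpour}, then a budget can be met if and only if it is linearly admissible (Theorem~\ref{thm:max}). So the two kinds of contraction have the same equilibrium maps but different iteration complexity.

\textbf{Implications for design.} The proof of Theorem~\ref{thm:nec} shows that slope $t^2$ requires states of size about $t$. Within the regular class, a normalization that keeps the state bounded therefore gives up the quadratic gain. Moreover, the state in our construction keeps moving at speed at least $2$ after the output has settled, possibly for a long time. A stopping rule based on the fixed-point residual would not detect that the answer is ready.

\section{Case Studies}\label{sec:cases}

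Assumption~\ref{asmp} is in force throughout, and the proofs are in Appendix~\ref{app:cases}. The \emph{settling time} $\tau(\vx)$ of a model is the least integer $s\ge1$ such that $\vy_t(\vx)=\cF(\vx)$ for all $t\ge s$, or $\infty$ if there is none.

\subsection{Case Study 1: Error Curves}
Fix a Borel probability measure $\nu$ on $\sX$ and $1\le p\le\infty$. The best error at a given slope is
\[
E(\Lambda):=\inf\big\{\|f-\cF\|_{L^p(\nu)}:\ \Lip(f)\le\Lambda\big\}.
\]

\begin{corollary}\label{cor:error}
Suppose $\sup\|\cF\|\le1$. Every $K$-regular model satisfies $\|\vy_t-\cF\|_{L^p(\nu)}\ge E(K^3t^2)$. There is a $2000$-regular model with $m=n+1$ that represents $\cF$ and satisfies
\[
\|\vy_t-\cF\|_{L^p(\nu)}\le3E(t^2)\qquad\text{for all }t\ge1 .
\]
\end{corollary}

Thus one model is optimal at all horizons, up to constant factors in time and error. The constants do not depend on the dimensions, the target or the data distribution.

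\subsection{Case Study 2: Average Test-Time Compute}
The class of all locally Lipschitz maps is reached in \cite{liu} with no limit on compute. Limiting a moment of the iteration count selects a classical function space.

\begin{corollary}\label{cor:sobolev}
Let $\sX$ be a subset of full measure of an open ball $\Omega\subset\sR^d$, let $\cF$ be bounded, and let $2<q<\infty$. Then $\cF$ is represented by a regular model with $\tau\in L^q(\Omega)$ if and only if $\cF\in W^{1,q/2}(\Omega)$. If such a model has bounded equilibria, then $\cF\in W^{1,q}(\Omega)$.
\end{corollary}

\subsection{Case Study 3: Linear Programming}
Solution maps of linear programs are among the targets studied in \cite{liu}. We fix the constraints and vary the cost. Let $\sP\subset\sR^d$ be a polytope with at least two vertices. Let $\Sigma$ be the union of the hyperplanes $(\vv-\vv')^\perp$ over pairs of distinct vertices, and let $\sX$ be the open unit ball with $\Sigma$ removed. On $\sX$ the minimizer
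\[
\cF(\vx):=\operatorname*{arg\,min}_{\vy\in\sP}\ \vx^\top\vy
\]
is unique and locally constant. Draw $\vx$ uniformly from $\sX$.

\begin{corollary}\label{cor:lp}
There is $\delta>0$, depending only on $\sP$, such that the following hold for regular models representing $\cF$. Implied constants may depend on $\sP$ and on the model.
\begin{enumerate}[label=(\alph*)]
\item Every model with bounded equilibria has $\E\|\vy_t-\cF\|=\Omega(1/t)$, and the expected number of steps at which its error is at least $\delta$ is infinite. Some plain model has expected error $O(1/t)$.
\item Every model has $\E\|\vy_t-\cF\|=\Omega(1/t^2)$. Some model with $m=d+1$ has expected error $O(1/t^2)$ and $\E\tau<\infty$.
\end{enumerate}
\end{corollary}

\section{Conclusions}

In $t$ steps a regular implicit model can reach slope $t^2$ and no more. One latent coordinate attains this for every bounded locally Lipschitz target, and an integral test decides how fast unbounded outputs may grow. As in \cite{liu}, the results are nonparametric: they do not bound network size or analyze training. The lower bounds concern the Picard iteration \eqref{eq:iterate} and do not cover other root-finding methods. For unbounded targets in the Euclidean norm we have classified gauges. A description of the budgets for each individual unbounded target remains open, as does the endpoint $\gamma=1/2$ in Corollary~\ref{cor:main}(b).

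\appendix

\section{Proofs of main results}\label{app:main}

A first attempt at Theorem~\ref{thm:suf} is to count steps in an extra coordinate $w$ and overwrite the output with $f_k(\vx)$ when $w\approx2^k$. This fails twice. The operator is $w^2$-Lipschitz in $\vx$, whereas only order $w$ is allowed, and it is not a contraction.

We repair the first defect by passing from $f_k$ to $f_{k+1}$ over about $2^k$ steps. We repair the second by slowing the counter, at a rate of about $\Phi(w)^2/w^3$. The total loss of speed is then of order $I(\Phi)$, so the counter keeps running when this integral is finite. The proof of Theorem~\ref{thm:sharp} shows that no model can avoid such a loss.

\subsection{Proof of sufficiency}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
Put $A:=1+\sqrt{I(\Phi)}$, $N:=1000A$ and $\psi(w):=(\Phi(w)+\sqrt w)/N$. The function $\psi$ is concave, nonnegative and nondecreasing, so $\psi(w)/w$ is nonincreasing. Minkowski's inequality gives $I(\psi)\le10^{-6}$. Since $I(\psi)\ge\psi(w)^2/(2w^2)$ for $w\ge1$, we have
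\begin{equation}\label{eq:psi}
\psi(w)\le w/500,\qquad\text{and hence}\qquad\Phi(w)\le2Aw\qquad(w\ge1).
\end{equation}
Lemma~\ref{lem:eps} below supplies $\varepsilon:\sX\to(0,1/3]$ such that $\varepsilon$ and $\varepsilon\cF$ are $1$-Lipschitz and $\|\varepsilon\cF\|\le1$. Set $\eta:=\varepsilon^2/2$. Then $\eta\le1/18$, and both $\eta$ and $\eta\cF$ are $1$-Lipschitz.

\textbf{Step 1: Making the approximants eventually exact.} Let $g_0:=\vzero$, and for $k\ge1$ let
\[
\chi_k:=\min\{1,2^{k/2}\varepsilon\},\qquad g_k:=\frac{(1-\chi_k)f_k+\chi_k\cF}{N}.
\]
The map $\chi_k\cF=\varepsilon\cF/\max\{\varepsilon,2^{-k/2}\}$ is bounded by $2^{k/2}$, and its Lipschitz constant is at most $2^{k/2}+2^k\le4^k$. By \eqref{eq:psi}, the Lipschitz constant of $(1-\chi_k)f_k$ is at most $4^k+2^{k/2}\Phi(2^k)\le(1+2A)4^k$. Therefore, for $k\ge1$,
\begin{equation}\label{eq:g}
\|g_k\|\le\psi(2^k),\qquad\Lip(g_k)\le4^k/250,\qquad\|Ng_k-\cF\|\le\|f_k-\cF\|\ \text{ pointwise}.
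\end{equation}
Moreover $Ng_k(\vx)=\cF(\vx)$ as soon as $2^k\ge\varepsilon(\vx)^{-2}$.

\textbf{Step 2: A curve through the approximants.} Let $\sigma(s):=3s^2-2s^3$. On $[0,1]$ we have $0\le\sigma\le1$, $|\sigma'|\le3/2$ and $|\sigma''|\le6$, and $\sigma'$ vanishes at both ends. For $k\ge0$ and $2^k\le w\le2^{k+1}$ define
\[
\Gamma(w,\vx):=g_k(\vx)+\sigma(2^{-k}w-1)\big(g_{k+1}(\vx)-g_k(\vx)\big).
\]
Primes on $\Gamma$ denote derivatives in $w$. The curve $\Gamma(\cdot,\vx)$ is $C^1$ on $[1,\infty)$ with a locally Lipschitz derivative, and $\Gamma(1,\vx)=\vzero$. On the interval above, $\|g_k\|\le\psi(w)$, $\|g_{k+1}\|\le2\psi(w)$ and $2^{-k}\le2/w$. Hence
\begin{equation}\label{eq:Gw}
\|\Gamma\|\le2\psi(w),\qquad\|\Gamma'\|\le\frac{9\psi(w)}{w},\qquad\|\Gamma''\|\le\frac{72\psi(w)}{w^2}\ \text{ a.e.},
\end{equation}
and \eqref{eq:g} gives
\begin{equation}\label{eq:Gx}
\Lip\big(\Gamma(w,\cdot)\big)\le w^2,\qquad\Lip\big(\Gamma'(w,\cdot)\big)\le w.
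\end{equation}
If $w\ge1/\eta(\vx)$, then $2^k\ge w/2\ge\varepsilon(\vx)^{-2}$. By Step 1,
\begin{equation}\label{eq:end}
\Gamma(w,\vx)=\cF(\vx)/N\qquad\text{whenever }w\ge1/\eta(\vx).
\end{equation}

\textbf{Step 3: The operator.} For $w\ge1$ let $\beta(w):=(500\psi(w))^2/w^3$. From $\sqrt w/N\le\psi(w)\le w/500$ and $I(\psi)\le10^{-6}$ we get
\begin{equation}\label{eq:beta}
\frac1{4A^2w^2}\le\beta(w)\le\frac1w,\qquad\int_1^\infty\beta(s)\,\mathrm ds\le\frac14.
\end{equation}
Define
\[
H(w):=w+2+\int_w^\infty\beta(s)\,\mathrm ds,\qquad\theta(w,\vx):=\max\{1/w,\eta(\vx)\}.
\]
Then $w+2\le H(w)\le w+3$ and $H'=1-\beta\ge0$. The set
\[
\sD:=\{(\vu,w)\in\sR^n\times\sR:\ w\ge1,\ \|\vu\|\le2\psi(w)\}
\]
is closed and convex, since $\psi$ is concave. On $\sD\times\sX$ let $\cG_0:=(U,V)$, where
\begin{align*}
U(\vu,w,\vx)&:=\Gamma(H(w),\vx)+\big(1-\theta(w,\vx)\big)\big(\vu-\Gamma(w,\vx)\big),\\
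V(w,\vx)&:=H(w)-\max\{\eta(\vx)w-1,\,0\}.
\end{align*}
Let $\Pi$ be the nearest-point projection onto $\sD$. It is $1$-Lipschitz and $\Pi(\vzero)=(\vzero,1)$. Our model is
\[
\cG(\vz,\vx):=\cG_0(\Pi(\vz),\vx),\qquad\cQ(\vu,w):=N\vu .
\]

\textbf{Step 4: Contraction in the state.} Fix $\vx$ and suppress it. The map $\cG_0$ is continuous on $\sD$ and $C^1$ on each side of the hyperplane $w=1/\eta$. As $\sD$ is convex, it suffices to bound the Jacobian $J$ on each side.

For $w\le1/\eta$ we have $\theta=1/w$, and $J(\vh,s)=\big((1-\theta)\vh+s\vp,\ (1-\beta)s\big)$ with
\[
\vp=\big[\Gamma'(H(w))-\Gamma'(w)\big]-\beta(w)\,\Gamma'(H(w))+\frac{\Gamma'(w)}w+\frac{\vu-\Gamma(w)}{w^2}.
\]
We bound the four terms using \eqref{eq:Gw}, \eqref{eq:beta} and the monotonicity of $\psi(w)/w$:
\begin{equation}\label{eq:p}
\|\vp\|\le(216+9+9+4)\frac{\psi(w)}{w^2}\le\frac{250\,\psi(w)}{w^2}.
\end{equation}
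Thus $\|\vp\|^2/\theta\le\beta/4$. Convexity of the squared norm now gives
\[
\|J(\vh,s)\|^2\le(1-\theta)\|\vh\|^2+\frac{\|\vp\|^2}{\theta}s^2+(1-\beta)^2s^2
\le(1-\theta)\|\vh\|^2+\Big(1-\frac{3\beta}4\Big)s^2 .
\]
On this side $\theta\ge\eta$ and $\beta\ge\eta^2/(4A^2)$.

For $w\ge1/\eta$, \eqref{eq:end} gives $U=(1-\eta)\vu+\eta\cF/N$. Also $\partial_wV=1-\beta-\eta\in[0,1-\eta]$, because $\beta\le\eta\le1/18$. So $\|J\|\le1-\eta$ there.

Together these bounds prove Definition~\ref{def:regular}(ii), with the continuous modulus
\[
\mu(\vx)=\big(1-\eta(\vx)^2/(8A^2)\big)^{1/2}.
\]

\textbf{Step 5: Lipschitz continuity in the input.} Fix $(\vu,w)\in\sD$ and write
\[
U=\vu+\int_w^{H(w)}\Gamma'(s,\vx)\,\mathrm ds-\theta(w,\vx)\vu+\theta(w,\vx)\Gamma(w,\vx).
\]
By \eqref{eq:Gx} the integral is Lipschitz in $\vx$ with constant $3(w+3)\le12w$. The term $\theta\vu$ has constant at most $\|\vu\|\le w$, since $\theta(w,\cdot)$ is $1$-Lipschitz.

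For the last term take two inputs $\vx,\vx'$. If $\eta\ge1/w$ at both, then $\theta\Gamma=\eta\cF/N$ at both by \eqref{eq:end}, and this map is $1$-Lipschitz. Otherwise we may assume $\theta(w,\vx)=1/w$. The two values of $\theta\Gamma$ then differ by at most
\[
\frac1w\|\Gamma(w,\vx)-\Gamma(w,\vx')\|+|\theta(w,\vx)-\theta(w,\vx')|\,\|\Gamma(w,\vx')\|\le2w\|\vx-\vx'\|.
\]
Finally $V(w,\cdot)$ is $w$-Lipschitz. Hence $\cG_0$ is $16w$-Lipschitz in $\vx$.

If $\Pi(\vz)=(\vu,w)$, then $w\le1+\|\vz\|$. Also $\cG(\vzero,\vx)=(\Gamma(H(1),\vx),H(1))$ has norm at most $5$. So Definition~\ref{def:regular}(i) holds with constant $16$, and the model is $N$-regular.

\textbf{Step 6: The trajectory.} Fix $\vx$, and let $w_0:=1$ and $w_{t+1}:=V(w_t)$. The function $V$ is nondecreasing, with $V(1)\ge1$ and $V(1/\eta)>1/\eta$. So $w_t\ge1$ for all $t$, and once $w_t\ge1/\eta$ this remains true.

We claim that $\Gamma(H(w))=\Gamma(V(w))$ for all $w\ge1$. For $w\le1/\eta$ the arguments coincide. For $w\ge1/\eta$ both sides equal $\cF/N$. The points $(\Gamma(w),w)$ lie in $\sD$, and $\Pi(\vz_0)=(\Gamma(1),1)$. By induction,
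\[
\vz_t=(\Gamma(w_t),w_t),\qquad\vy_t=N\Gamma(w_t)\qquad(t\ge1).
\]
If $w_t\ge1/\eta$, then $\vy_t=\cF(\vx)$. Otherwise every step so far was an application of $H$, so $1+2t\le w_t\le1+3t$. In this case choose $k$ with $2^k\le w_t<2^{k+1}$. Then $t<2^k<2^{k+1}\le8t$, and $\vy_t$ is a convex combination of $Ng_k(\vx)$ and $Ng_{k+1}(\vx)$. Now \eqref{eq:g} gives \eqref{eq:oracle}. The second case occurs for only finitely many $t$, so the model represents $\cF$.

\textbf{Step 7: Budgets.} Let $T$ be $\Phi$-admissible. After dividing $\cF$ by $C$ and multiplying the decoder by $C$, we may assume $C=1$. On $\{T\le2^k\}$ the map $\cF$ is $4^k$-Lipschitz and bounded by $\Phi(2^k)$.

Kirszbraun's theorem \cite{kirszbraun} states that a Lipschitz map from a subset of $\sR^d$ to $\sR^n$ extends to $\sR^d$ with the same constant. Let $f_k$ be such an extension from $\{T\le2^k\}$, followed by projection onto the ball of radius $\Phi(2^k)$ about the origin. (If the set is empty, take $f_k=\vzero$.) When $t\ge T(\vx)$, every index in \eqref{eq:oracle} has $f_k(\vx)=\cF(\vx)$. So the model meets $T$.
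\end{proof}

The lemma used above is a normalized form of \cite[Theorem A.1]{liu}. We give a short proof.

\begin{lemma}\label{lem:eps}
Under Assumption~\ref{asmp} there is $\varepsilon:\sX\to(0,1/3]$ such that $\varepsilon$ and $\varepsilon\cF$ are $1$-Lipschitz and $\|\varepsilon\cF\|\le1$.
\end{lemma}

\begin{proof}
Call $r\in(0,1]$ \emph{good at $\vx$} if $\cF$ is bounded by $1/r$ and $(1/r)$-Lipschitz on $\{\vx'\in\sX:\|\vx'-\vx\|<r\}$. Small $r$ are good, and the supremum $R(\vx)$ of the good values is itself good. If $r$ is good at $\vx$ and $h:=\|\vx-\vx'\|<r$, then $r-h$ is good at $\vx'$. Hence $R$ is $1$-Lipschitz. Clearly $R\|\cF\|\le1$.

Take $\varepsilon:=R^2/3$. Only the Lipschitz bound for $\varepsilon\cF$ remains to be checked. Let $r:=R(\vx)\ge r':=R(\vx')$. If $h<r$, then
\[
\|r^2\cF(\vx)-r'^2\cF(\vx')\|\le r^2\cdot\frac hr+(r^2-r'^2)\cdot\frac1r\le3h.
\]
If $h\ge r$, the left side is at most $r+r'\le2h$.
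\end{proof}

\subsection{Proof of necessity}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Contraction gives $\|\vz_{s+1}-\vz_s\|\le\|\vz_1\|\le K$. So $\|\vz_s\|\le Ks$ and $\|\vy_t\|\le K+K^2t\le2K^2t$. For two inputs,
\[
\|\vz_{s+1}(\vx)-\vz_{s+1}(\vx')\|\le\|\vz_s(\vx)-\vz_s(\vx')\|+K\big(1+\|\vz_s(\vx)\|\big)\|\vx-\vx'\|.
\]
Summing over $s$ yields
\begin{equation}\label{eq:zlip}
\Lip(\vz_t)\le K\sum_{s=0}^{t-1}\big(1+\sup\|\vz_s\|\big)\le K^2t^2,
\end{equation}
and so $\Lip(\vy_t)\le K^3t^2$. If the model meets $T$, take $t=\lceil\max\{T(\vx),T(\vx')\}\rceil$ to get \eqref{eq:slope}, and $t=\lceil T(\vx)\rceil$ to get \eqref{eq:size} for the linear gauge. Both hold with $C=4K^3$.

If $\|\vz_*\|\le M$, then $\|\vz_s-\vz_*\|\le\|\vz_0-\vz_*\|\le M$, so $\|\vz_s\|\le2M$. The first inequality in \eqref{eq:zlip} then gives the linear bound.
\end{proof}

\subsection{Proof of sharpness}

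\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $a_k:=\Phi(2^k)/2^k$ and $\delta_k:=\Phi(2^k)/4^k$. By concavity $a_k$ is nonincreasing, so $\delta_{k+1}\le\delta_k/2$. Since $I(\Phi)\le\sum_{k\ge0}a_k^2$, this series diverges. By monotonicity it also diverges along every arithmetic progression. Fix $k_0$ with $\delta_{k_0}\le1/64$, taking $k_0=6$ when $\Phi(t)=t$.

\textbf{Step 1: Binary trees of inputs.} For each integer $\ell\ge3$ we build a finite set $\sT_\ell$. Put $k_i:=k_0+i\ell$, and let $L$ be the least integer with
\begin{equation}\label{eq:depth}
\sum_{i=1}^La_{k_i}^2\ge2^\ell.
\end{equation}
For each word $s\in\{-1,1\}^i$ with $1\le i\le L$, place a point $x_s$ in $\sT_\ell$ and assign
\[
x_s:=2^{-\ell}+4\sum_{j=1}^is_j\delta_{k_j},\qquad\cF(x_s):=s_i\,\Phi(2^{k_i}),\qquad T(x_s):=2^{k_i}.
\]
Take two distinct words, the longer of length $i$. Pad the shorter with zeros, and let $j\le i$ be the first position where they differ. As $\sum_{j'>j}\delta_{k_{j'}}\le\delta_{k_j}/7$, the two points are at distance at least $(4-8/7)\delta_{k_j}\ge2\delta_{k_i}$. Their $\cF$-values differ by at most $2\Phi(2^{k_i})=4^{k_i}\cdot2\delta_{k_i}$. So \eqref{eq:slope} holds on $\sT_\ell$ with $C=1$.

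Since $\delta_{k_1}\le2^{-\ell}/64$, the set $\sT_\ell$ lies within $2^{-\ell}/8$ of $2^{-\ell}$. For $\ell<\ell'$ the sets $\sT_\ell$ and $\sT_{\ell'}$ are therefore at least $2^{-\ell}/4$ apart. This exceeds $2\delta_{k_i}$ for every level $i\ge1$ of either tree. Thus \eqref{eq:slope} and \eqref{eq:size} hold with $C=1$ on $\sT:=\bigcup_\ell\sT_\ell$.

\textbf{Step 2: Extension to $(0,1]$.} The set $\sT$ accumulates only at $0$. Extend $\cF$ linearly between consecutive points, and by a constant to the right of $\max\sT$. The result is locally Lipschitz. Let $\varepsilon$ be given by Lemma~\ref{lem:eps}.

The gauge $\Phi$ is unbounded because $I(\Phi)=\infty$. So for $x\notin\sT$ we can choose a finite $T(x)\ge(1+\Phi(1))/\varepsilon(x)$ with $\Phi(T(x))\ge|\cF(x)|$. Now \eqref{eq:size} holds everywhere, and in particular $|\cF|\le\Phi(1)T$. For $x\notin\sT$ and any $x'$, the Lipschitz bounds on $\varepsilon$ and $\varepsilon\cF$ give
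\[
|\cF(x)-\cF(x')|\le\frac{1+|\cF(x')|}{\varepsilon(x)}\,|x-x'|\le T(x)T(x')\,|x-x'|.
\]
Hence $T$ is $\Phi$-admissible.

\textbf{Step 3: The hypothesis to be refuted.} Suppose the conclusion fails for some $K$-regular model and some $B$ (and $\gamma$, in the second assertion). We claim there are integers $c=c(\ell)\ge0$ with $\ell4^c2^{-\ell}\to0$ as $\ell\to\infty$, such that
\begin{equation}\label{eq:accurate}
|y_t(x)-\cF(x)|\le\tfrac12|\cF(x)|\qquad\text{for }x\in\sT_\ell,\ t\ge2^cT(x).
\end{equation}
For the first assertion take $c=\lceil\log_2B\rceil$. In the second, $a_k=1$ and $L=2^\ell$, so $\log(e+T)=O(\ell2^\ell)$ on $\sT_\ell$. We can then take $4^c=O((\ell2^\ell)^{2\gamma})$, which suffices because $2\gamma<1$.

Fix $\ell$ so large that
\begin{equation}\label{eq:large}
\vartheta:=K^34^c2^{-\ell}\le\tfrac1{80}\qquad\text{and}\qquad16K^44^c\ell<2^\ell.
\end{equation}

\textbf{Step 4: Every branching forces a turn.} For $0\le i\le L$ let $t_i:=2^{c+k_i}$. For $1\le i\le L$ define
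\[
D_i(x):=\frac{\vz_{t_i}(x)}{t_i}-\frac{\vz_{t_{i-1}}(x)}{t_{i-1}},\qquad\rho_i:=\frac{\Phi(2^{k_i})}{Kt_i}=\frac{a_{k_i}}{K2^c}.
\]
Thus $D_i$ is the change in the average velocity of the orbit. By \eqref{eq:zlip}, the map $\vz_t/t$ is $K^2t$-Lipschitz. We will use the identity
\begin{equation}\label{eq:identity}
K^2\,2^{-\ell}\,t_i\,\delta_{k_i}=\vartheta\rho_i.
\end{equation}

Take any word of length $i-1$, and let $x^+,x^-$ be the points of its two one-letter extensions. By \eqref{eq:accurate}, their outputs at time $t_i$ differ by at least $\Phi(2^{k_i})$. Since $\cQ$ is $K$-Lipschitz, their values of $\vz_{t_i}/t_i$ differ by at least $\rho_i$.

On the other hand, $|x^+-x^-|=8\delta_{k_i}$ and $t_{i-1}=2^{-\ell}t_i$. By \eqref{eq:identity}, their values of $\vz_{t_{i-1}}/t_{i-1}$ differ by at most $8\vartheta\rho_i$. It follows that $\|D_i(x^+)-D_i(x^-)\|\ge(1-8\vartheta)\rho_i$. So one of the two points has $\|D_i\|\ge(\frac12-4\vartheta)\rho_i$.

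\textbf{Step 5: One orbit makes all the turns.} Start from the empty word, and choose such an extension at each level. This gives points $x^{(1)},\dots,x^{(L)}$. Let $x:=x^{(L)}$. Then
\[
|x-x^{(i)}|\le\frac{4\delta_{k_i}}{2^\ell-1}\le8\cdot2^{-\ell}\delta_{k_i}.
\]
The map $D_i$ is $2K^2t_i$-Lipschitz. By \eqref{eq:identity} and \eqref{eq:large},
\[
\|D_i(x)\|\ge\big(\tfrac12-4\vartheta-16\vartheta\big)\rho_i\ge\rho_i/4\qquad(1\le i\le L).
\]
Each $D_i(x)$ is a sum of $\ell$ consecutive increments from Lemma~\ref{lem:turn} below, and different $i$ use different increments. That lemma and the Cauchy--Schwarz inequality give $\sum_i\|D_i(x)\|^2\le\ell K^2$. Therefore
\[
\sum_{i=1}^La_{k_i}^2=K^24^c\sum_{i=1}^L\rho_i^2\le16K^44^c\ell<2^\ell,
\]
which contradicts \eqref{eq:depth}.
\end{proof}

\begin{lemma}\label{lem:turn}
Let $(\vz_t)$ be the orbit of $\vz_0=\vzero$ under a $1$-Lipschitz self-map of a Hilbert space, and let $\vv_k:=2^{-k}\vz_{2^k}$. Then $\sum_{k\ge0}\|\vv_{k+1}-\vv_k\|^2\le\|\vz_1\|^2$.
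\end{lemma}

\begin{proof}
Let $t=2^k$, $\bm a=\vz_t-\vz_0$ and $\bm b=\vz_{2t}-\vz_t$. The $t$-th iterate of the map is $1$-Lipschitz, so $\|\bm b\|\le\|\bm a\|$. By the parallelogram law,
\[
\|\vv_{k+1}\|^2+\|\vv_{k+1}-\vv_k\|^2=\frac{\|\bm a+\bm b\|^2+\|\bm b-\bm a\|^2}{4t^2}=\frac{\|\bm a\|^2+\|\bm b\|^2}{2t^2}\le\|\vv_k\|^2 .
\]
Summing over $k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (a) follows from Theorem~\ref{thm:nec} and from Theorem~\ref{thm:suf} with $\Phi\equiv1$.

For (b), let $\phi(u):=u\,\lambda(u)^\gamma$ with $\lambda(u):=\log(e+u)\ge1$. This function is increasing on $[0,\infty)$, vanishes at $0$, and is convex because
\[
\phi''(u)=\gamma\,\lambda^{\gamma-2}(e+u)^{-2}\big[(2e+u)\lambda+(\gamma-1)u\big]>0.
\]
So $\Phi:=\phi^{-1}$ is a gauge. Since $\Phi(t)\sim t/\log^\gamma t$, we have $I(\Phi)<\infty$ when $\gamma>1/2$. The budget $\phi(T)\ge T$ is $\Phi$-admissible, and Theorem~\ref{thm:suf} applies. The negative statement follows from Theorem~\ref{thm:sharp}.
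\end{proof}

\section{A variant with the maximum norm}\label{app:max}

\begin{theorem}\label{thm:max}
Let Assumption~\ref{asmp} hold, and give the state space in Definition~\ref{def:regular} the $\ell_\infty$ norm. Then a budget is met by some regular model if and only if it is linearly admissible. In that case $m=2n$ suffices.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:nec} works in any norm. For the converse it is enough to treat $n=1$, since scalar models can be run side by side.

Repeat the proof of Theorem~\ref{thm:suf} with $\Phi(w)=w$, $A:=1$, $N:=1000$ and $\beta(w):=1/(4w^2)$. Then \eqref{eq:psi} and \eqref{eq:beta} hold by inspection. Replace the projection by
\[
\Pi(u,w):=\big(\max\{-2\psi(\bar w),\min\{u,2\psi(\bar w)\}\},\ \bar w\big),\qquad\bar w:=\max\{w,1\}.
\]
This is a retraction onto $\sD$ with $\Pi(\vzero)=(0,1)$. It is $1$-Lipschitz in $\ell_\infty$ because $2\psi$ is $1$-Lipschitz on $[1,\infty)$.

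Steps 1, 2, 5, 6, 7 and the estimate \eqref{eq:p} are unchanged, so only the contraction bound needs a new argument. For $w\le1/\eta$, \eqref{eq:p} and \eqref{eq:psi} give $|p|\le1/(2w)=\theta/2$. The absolute row sums of $J$ are then at most $1-\theta/2$ and $1-\beta$. For $w\ge1/\eta$ both are at most $1-\eta$. Hence $\mu=1-\eta^2/4$ is a contraction modulus.
\end{proof}

\section{Proofs for the case studies}\label{app:cases}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
The lower bound follows from Theorem~\ref{thm:nec}. Projecting onto the unit ball increases neither the Lipschitz constant of a map nor its pointwise distance from $\cF$. By the Arzel\`a--Ascoli theorem, $E(4^k)$ is therefore attained by some $f_k$ with $\sup\|f_k\|\le1$. Apply Theorem~\ref{thm:suf} with $\Phi\equiv1$, for which $I(\Phi)=1/2$. The maximum in \eqref{eq:oracle} has three terms, and each has $L^p(\nu)$ norm $E(4^k)\le E(t^2)$.
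\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sobolev}]
We use Haj\l asz's theorem \cite{hajlasz}. For a ball $\Omega$ and $1<p<\infty$, a function $f\in L^p(\Omega)$ belongs to $W^{1,p}(\Omega)$ if and only if there are $0\le g\in L^p(\Omega)$ and a null set outside which
\[
|f(\vx)-f(\vx')|\le\big(g(\vx)+g(\vx')\big)\|\vx-\vx'\|.
\]
It applies to vector-valued maps coordinate by coordinate.

The function $\tau$ is measurable, since each set $\{\tau\le s\}$ is closed in $\sX$. If $\tau\in L^q$, Theorem~\ref{thm:nec} gives the displayed inequality for $\cF$ with $g=K^3\tau^2\in L^{q/2}$. If the equilibria are bounded by $M$, it gives the inequality with $g=K^2(1+2M)\tau\in L^q$.

Conversely, let $\cF\in W^{1,q/2}$, and take a corresponding $g\in L^{q/2}$. Put $T:=\max\{1,\sqrt g\}$ off the null set and $T:=\infty$ on it. Then \eqref{eq:slope} holds with $C=2$. By Corollary~\ref{cor:main}(a) some model meets $T$, and its settling time satisfies $\tau\le T+1\in L^q$.
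\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
\textbf{Lower bounds.} Choose an edge $[\vv,\vv']$ of $\sP$ and a cost $\vx_0$, with $\|\vx_0\|\le1/2$, whose optimal face is this edge. Put $\delta:=\|\vv-\vv'\|/4$. On a small ball around $\vx_0$, the minimizer is $\vv$ on one side of the hyperplane $(\vv-\vv')^\perp$ and $\vv'$ on the other. This hyperplane contains $\vx_0$.

Let $f:\sX\to\sR^d$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. Take a point of the small ball within distance $\delta/\Lambda$ of the hyperplane, together with its mirror image. For almost every such pair both points are in $\sX$. The values of $\cF$ then differ by $4\delta$ and those of $f$ by at most $2\delta$. So $\|f-\cF\|\ge\delta$ at one of the two points. Reflection preserves volume, and hence
\[
\Pr\big(\|f-\cF\|\ge\delta\big)\ge c_{\sP}/\Lambda
\]
for some $c_{\sP}>0$. Apply this to $f=\vy_t$ and use Theorem~\ref{thm:nec}. The probability is $\Omega(1/t^2)$ for every model, and $\Omega(1/t)$ when the equilibria are bounded. This gives both error bounds. In the latter case the sum over $t$ diverges, and this sum is the expected number of steps with error at least $\delta$.

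\textbf{Upper bounds.} Let $r(\vx):=\dist(\vx,\Sigma)\in(0,1)$. Since $\Sigma$ is a finite union of hyperplanes, $\Pr(r<s)=O(s)$. If $\cF(\vx)\ne\cF(\vx')$, the segment from $\vx$ to $\vx'$ meets $\Sigma$, so $r(\vx)$ and $r(\vx')$ are both at most $\|\vx-\vx'\|$.

It follows that $r\cF$ is Lipschitz. The averaging operator $\cG(\vy,\vx)=(1-r(\vx))\vy+r(\vx)\cF(\vx)$, of the form used in \cite{liu}, is thus a plain regular model. Its error is $O(e^{-tr(\vx)})$, whose expectation is $O(1/t)$.

It also follows that $T:=r^{-1/2}$ satisfies \eqref{eq:slope}. The model given by Theorem~\ref{thm:suf} with $\Phi\equiv1$ meets $T$, and its error is uniformly bounded by \eqref{eq:oracle}. Since $\Pr(T>t)=O(t^{-2})$, its expected error is $O(t^{-2})$ and $\E\tau<\infty$.
\end{proof}

\section{Broader contextual discussions}\label{app:context}

\textbf{Expressivity of implicit models.} The closest work is \cite{liu}. From it we take the model class, the use of $\Lip(\vy_t)$ as a measure of complexity, and the weight $\varepsilon$ of Lemma~\ref{lem:eps}. The recursion in the proof of Theorem~\ref{thm:nec} is the standard perturbation estimate for contractions; compare \cite[Theorem 1A.4]{dontchev} and the necessity proof in \cite{liu}. What we add is that the resulting quadratic bound is attained for all bounded targets, together with the integral test and its converse. Gokhale et al.\ \cite{gokhale} obtain locally Lipschitz equilibria from contracting networks with input-dependent weights.

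\textbf{Stability of looped models.} Pethick \cite{pethick} proves a depth-independent bound on the input sensitivity of Halpern iteration. Li et al.\ \cite{rlt} bound state norms and perturbation growth under a time-varying feedback schedule. Labovich \cite{labovich} analyzes how input injection and normalization stabilize fixed points. These works concern particular update rules. Our results show what a bounded state costs in iterations across the whole regular class.

\textbf{Extra coordinates.} Storing time in the state is the usual way to make a recurrence autonomous. The difficulty here is to do so with a strict contraction on the whole state space. Dupont et al.\ \cite{dupont} use extra coordinates to remove topological obstructions for neural ODEs. Complex multipliers near the unit circle, as in our example, are familiar from linear recurrent networks \cite{orvieto}.

\textbf{Analytic tools.} Condition \eqref{eq:slope} says that a multiple of $T^2$ is a gradient of $\cF$ in the sense of Haj\l asz \cite{hajlasz}. Extending from its sublevel sets is the standard Lipschitz truncation argument. Lemma~\ref{lem:turn} is an elementary relative of Pazy's theorem on the convergence of $\vz_t/t$ \cite{pazy} and of square-function inequalities for ergodic averages \cite{jor}, and we claim no novelty for it. Playing binary trees against uniform convexity is Bourgain's idea \cite{bourgain}, which also yields a square root of a logarithm in Hilbert space. In our proof the tree is formed by the orbits of nearby inputs.

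\end{document}
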